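\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil #1\right\rceil}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Scheduling Light-trails by Bisection and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of serving transmissions with few wavelengths on a
light-trail network that is a linear array of $n$ nodes. For {\em
stationary} traffic of congestion $c$, Pal and Ranade proved that
$O(c+\log n)$ wavelengths suffice. We give a simpler proof, in which the
array is bisected recursively and the transmissions through each middle link
are sorted once and packed by Next-Fit. It needs one short lemma and yields
the bound $4c+\ceiling{\log_2 n}$. A variation shows that for $1\le c\le
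k=\ceiling{\log_2 n}$ the worst-case number of wavelengths is
$\Theta(k/\log(2k/c))$. We also give short proofs of the two halves of their
result that the best deterministic competitive ratio for {\em on-line}
traffic is $\Theta(\log n)$. The upper bound is $4\ceiling{\log_2 n}$. The
lower bound, which uses requests of very small bandwidth, is $\ln n-1$.
\end{abstract}

\section{Introduction}

In a light-trail network~\cite{CG}, shutters at the nodes cut each wavelength
into segments called light-trails. A light-trail behaves like a bus. It can
serve any transmissions that lie inside it, but they all share one unit of
bandwidth, even if they have no link in common. A scheduler must therefore
decide both where to cut the wavelengths and which transmissions to put
together. Its aim is to use few wavelengths.

Pal and Ranade~\cite{PR} analyzed this problem on a linear array of $n$
nodes, and we work in the same setting. In the stationary problem all
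transmissions are known in advance. The number of wavelengths is at least the
congestion $c$, the largest total bandwidth crossing a link. Their main
theorem for this problem \cite[Theorem~4]{PR} is that a schedule with
$O(c+\log n)$ wavelengths can be found in polynomial time, whether or not a
transmission may be split among several light-trails.

Our purpose is to prove this theorem more simply. The observation we use is
that transmissions with a common link can be arranged in a single order that
is good for all links at once: the users of any link lie in a prefix whose
bandwidth is at most twice the congestion of that link. Packing greedily in
this order gives $4c+\ceiling{\log n}$ wavelengths. (Throughout, $\log$ has
base $2$.) The same order lets us close the gap between the upper bound
of~\cite{PR} and the lower bound $\Omega(c+\log n/\log\log n)$ given there.

In the on-line problem transmissions arrive and depart, and may not be moved
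once placed. Pal and Ranade show that the best competitive ratio of a
deterministic algorithm is $\Theta(\log n)$ \cite[Theorems~6 and~10]{PR}. We
reprove this too. The upper bound reuses the bisection, and the lower bound
reduces to a harmonic sum.

Section~\ref{sec:prev} describes the earlier proofs and the ideas we borrow.
Section~\ref{sec:stat} contains the whole proof of the main theorem, and can
be read alone. Section~\ref{sec:gap} determines how weak the congestion bound
can be. Sections~\ref{sec:online} and~\ref{sec:lb} give the on-line upper and
lower bounds.

\section{Previous Work}
\label{sec:prev}

The only earlier proof of the $O(c+\log n)$ bound that we know is the one
in~\cite{PR}. It divides the transmissions into classes by length, and treats
the two shortest classes separately. Each other class is peeled into layers
of congestion below $4$, every layer requiring a greedy sweep and a reverse
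deletion pass. Each layer is divided into four phases, and each phase is
packed into light-trails on a shifted grid. The light-trails are then
trimmed, counted at each link, and assigned to wavelengths by interval
coloring.

We keep the last step, counting at each link and then coloring. Recursive
bisection also appears in \cite[Section~3.1]{PR}, where it gives $O(c\log n)$
and is then set aside. Charging transmissions to the nearest lightly loaded
link on either side is akin to the ``sweet spot'' argument of
\cite[Lemma~1]{PR}.

Related ideas occur in other problems on intervals. Bansal et
al.~\cite{BFKS} reduce unsplittable flow on a line to instances with a common
point, and the bottleneck of a path is a standard notion in that area. We
define bottlenecks from the congestion, rather than from given capacities.
Alicherry and Bhatia~\cite{AB} and Kumar and Rudra~\cite{KR} group intervals
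at a cost that is charged to the congestion profile; see also~\cite{CKM}. In
their problems capacity is enforced at each link separately, whereas a
light-trail limits the total. Next-Fit and its analysis are
classical~\cite{J}.

For the on-line problem, our algorithm is a variant of {\sc
SeparateClass}~\cite{PR}, and rests on First-Fit for dynamic bin
packing~\cite{CGJ}. The lower bound in~\cite{PR} works in stages, chooses the
survivors of each stage by Hall's theorem, and then estimates how efficiently
a light-trail can be used. We also work in stages and count length. Our
survivors, however, serve only to keep light-trails from being dismantled.
This use of tiny items is familiar from lower bounds for storage
allocation~\cite{R} and dynamic bin packing~\cite{CGJ}.

\subsection{Remarks}

What we add to the stationary proof is the sorting order, which replaces the
layers, the reverse deletion, the phases and the trimming. The citations
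above are for credit only: none of their results is assumed below. We do not
revisit the second on-line algorithm of~\cite{PR}, {\sc AllClass}, or the
simulations.

\section{The Stationary Problem}
\label{sec:stat}

The array has $n\ge2$ nodes and $n-1$ links. An {\em interval} is a nonempty
set of consecutive links, and its {\em length} is the number of these links.
A {\em transmission} is an interval with a bandwidth requirement in $(0,1]$,
called its {\em height}. A {\em light-trail} is an interval that carries some
transmissions contained in it, of total height at most $1$. A {\em schedule}
places each transmission in a light-trail and each light-trail on a
wavelength, so that light-trails on the same wavelength share no link. The
shutters are then OFF at the ends of the light-trails.

In the {\em splittable} variation, the height of a transmission may be
divided among several light-trails. Our algorithms never do this, so they
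apply to both variations. (A splittable demand larger than $1$ is first cut
into transmissions of height at most $1$.)

For a set $S$ of transmissions, let $h(S)$ be its total height, and let
$c_l(S)$ be the total height of its members that use link $l$. The input is a
set $R$ of transmissions, with congestion $c=\max_l c_l(R)$. We write
$k=\ceiling{\log n}$.

\subsection{Algorithm Overview}
\label{sec:overview}

Call the whole array a {\em block} of depth $0$. Deleting the middle link of
a block of depth $d$, with ties broken to the left, leaves at most two
intervals. These are blocks of depth $d+1$. Blocks of the same depth are
disjoint. The array has fewer than $2^k$ links and lengths at least halve at
each step, so all depths lie in $\{0,\ldots,k-1\}$.

Assign each transmission to the smallest block containing it, and let $R_D$
be the set assigned to block $D$. Every member of $R_D$ uses the middle link
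of $D$, since otherwise it would lie in a smaller block. The algorithm packs
each $R_D$ into light-trails separately, and then assigns wavelengths to all
the light-trails together.

\subsection{Pack One Block}

\begin{lemma}
\label{lem:pack}
Suppose all transmissions of $S$ use a link $m$. Then $S$ can be packed into
light-trails, each equal to the union of its transmissions, so that every
link $l$ lies in at most $4c_l(S)+1$ of them.
\end{lemma}

\begin{proof}
List the transmissions $t\in S$ in nondecreasing order of their {\em
bottleneck} $\min_{e\in t}c_e(S)$. Cut the list into groups by Next-Fit, that
is, start a new group whenever the next transmission would raise the height
of the current group above $1$. The union of a group is an interval because
its members all use $m$. These unions are the light-trails.

Fix $l$, and call a link $e$ {\em low} if $c_e(S)\le c_l(S)$. Let $P_l$ be
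the set of transmissions in $S$ that use a low link. Then $P_l$ is a prefix
of the list, and it contains all users of $l$. Each member of $P_l$ contains
both $m$ and a low link. So it uses the nearest low link to the left of $m$
or the nearest to the right, where $m$ itself counts as being on both sides.
Each of these at most two links carries height at most $c_l(S)$, and hence
\begin{equation}
\label{eq:prefix}
h(P_l)\le 2c_l(S).
\end{equation}
Suppose $P_l$ meets $j$ groups. By the Next-Fit rule, any two consecutive
ones together hold more than one unit of $P_l$. Thus $j\le 2h(P_l)+1\le
4c_l(S)+1$. The light-trails of the other groups avoid $l$.
\end{proof}

\subsection{Merge the Blocks}

\begin{theorem}
\label{thm:main}
Any set of transmissions of congestion $c$ on an array of $n$ nodes can be
scheduled, in polynomial time and without splitting, on at most
$4c+\ceiling{\log n}$ wavelengths.
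\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pack} to each $R_D$. The resulting light-trails lie
inside $D$. A link $l$ belongs to at most $k$ blocks, so the number of
light-trails containing it is at most
\[
\sum_{D\ni l}\bigl(4c_l(R_D)+1\bigr)\le 4c_l(R)+k\le 4c+k.
\]
Take the light-trails in order of their leftmost links, and put each on the
first wavelength where it meets no earlier one. Every earlier light-trail
that it meets contains its leftmost link, so at most $4c+k$ wavelengths are
used. The algorithm consists of computing congestions, sorting and greedy
passes, and so runs in polynomial time.
\end{proof}

The bound extends to a directed ring in which transmissions take shortest
routes. A route of length at most $n/2$ cannot have both node $0$ and node
$\floor{n/2}$ in its interior. Cutting the ring at one or the other therefore
divides the traffic between two arrays of $n+1$ nodes, and
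$8c+2\ceiling{\log(n+1)}$ wavelengths suffice.

\section{On the Gap Between Congestion and Wavelengths}
\label{sec:gap}

For $c\ge k$, Theorem~\ref{thm:main} is within a factor $5$ of the lower
bound $c$. For smaller $c$ we can do better by letting nearby blocks share a
light-trail for the fronts of their lists.

\begin{lemma}
\label{lem:pool}
For every integer $r\ge1$, the set $R$ can be scheduled without splitting on
at most $(2^{r+1}+4)c+\ceiling{k/r}$ wavelengths.
\end{lemma}

\begin{proof}
Sort each $R_D$ as in Lemma~\ref{lem:pack}. Reserve the longest prefix of
height at most $2^{-r}$, which may be empty, and pack the rest of the list by
Next-Fit as before. For each block $E$ whose depth is a multiple of $r$, make
one light-trail of extent $E$. It carries the reserved prefixes of $E$ and of
the blocks inside $E$ at the next $r-1$ depths. These fit because there are
fewer than $2^r$ such blocks. A link lies in at most $\ceiling{k/r}$ of these
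shared light-trails.

Now fix a block $D$ and a link $l$, and put $x=c_l(R_D)$. If $2x\le2^{-r}$,
then by~\eqref{eq:prefix} all of $P_l$ is reserved, and no Next-Fit
light-trail of $D$ contains $l$. Otherwise $1<2^{r+1}x$. The unreserved part
of $P_l$ is a prefix of the remaining list, so it meets at most
$4x+1\le(2^{r+1}+4)x$ groups. Sum over $D$ and assign wavelengths as in
Theorem~\ref{thm:main}.
\end{proof}

For the lower bound we take the pattern of \cite[Section~4]{PR}, rescale its
heights, and count area.

\begin{lemma}
\label{lem:area}
For $1\le c\le k$ there is an instance of congestion $c$ on $n$ nodes that
needs at least $k/(\log(k/c)+2)$ wavelengths, even with splitting.
\end{lemma}

\begin{proof}
Restrict the array to its first $2^{k-1}\le n-1$ links. For each
$i=0,\ldots,k-1$, partition these links into transmissions of length $2^i$
and height $b=c/k$. The congestion is $c$. Define the {\em area} of a
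transmission, or of a piece of one, as its length times its height. The total
area is $kb\,2^{k-1}$.

Let $r=\ceiling{\log(1/b)}$, and consider a light-trail of length $L$. At
most $r$ of the lengths $2^i$ lie in $(L/2^r,L]$. Transmissions of the same
length are disjoint, so each of these lengths contributes area at most $bL$
to the light-trail. Its other contents have lengths at most $L/2^r\le bL$ and
total height at most $1$, and so contribute at most $bL$ together. A
wavelength thus carries area at most $(r+1)b\,2^{k-1}$, and at least
$k/(r+1)$ wavelengths are needed.
\end{proof}

\begin{theorem}
\label{thm:tight}
Let $1\le c\le k=\ceiling{\log n}$. The largest number of wavelengths needed
by an instance of congestion $c$ on an array of $n$ nodes is
$\Theta(k/\log(2k/c))$, with or without splitting.
\end{theorem}

\begin{proof}
Put $u=2k/c$, so that $1\le\log u\le k$. Lemma~\ref{lem:area} gives the lower
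bound $k/(2\log u)$. Lemma~\ref{lem:pool} with $r=\ceiling{(\log u)/2}$ gives
the upper bound $16k/\sqrt u+2k/\log u+1=O(k/\log u)$.
\end{proof}

\section{The On-line Problem}
\label{sec:online}

Transmissions now arrive and depart over time, and several may have the same
extent. Each must be placed when it arrives. As in~\cite{PR}, a placed
transmission is never moved, and a light-trail cannot be altered while it
carries a transmission. The cost is the peak number of wavelengths in use.
Let $c$ be the largest congestion of any link at any time. Every schedule,
even an off-line one with splitting, costs at least $\ceiling{c}$.

We use the blocks of Section~\ref{sec:overview}. The {\em type} of a
transmission is {\em large} if its height exceeds $1/2$, and {\em small}
otherwise. Wavelengths are allocated on first use and have labels
$(d,\tau,j)$, where $d$ is a depth, $\tau$ is a type and $j\ge1$ is an
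integer. The light-trails on such a wavelength are the blocks of depth $d$.
When a transmission of type $\tau$ arrives, find the smallest block $D$
containing it, and let $d$ be the depth of $D$. Place the transmission in the
light-trail $D$ on wavelength $(d,\tau,j)$, for the least $j$ at which it
fits.

\begin{theorem}
On an array of $n$ nodes this algorithm uses at most
$4\ceiling{\log n}\ceiling{c}$ wavelengths. Hence it is $4\ceiling{\log
n}$-competitive.
\end{theorem}

\begin{proof}
Suppose a transmission receives index $j$. Each of the $j-1$ light-trails
that refused it carries height above $1/2$: either it has no room for a small
transmission, or it holds a large one. All this traffic, and the new
transmission, use the middle link of $D$. Thus $c>(j-1)/2$, and so
$j\le2\ceiling{c}$. There are at most $k$ depths and two types.
\end{proof}

\section{On-line Lower Bound}
\label{sec:lb}

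The adversary forces the algorithm to build light-trails of many lengths, and
leaves a tiny transmission in each. An off-line schedule can keep all these
leftovers on one wavelength.

\begin{theorem}
For every deterministic on-line algorithm on an array of $n$ nodes, with or
without splitting, and every integer $M\ge1$, there is an input on which the
algorithm uses at least $M(\ln n-1)$ wavelengths, while $M+1$ suffice
off-line without splitting. Hence its competitive ratio is at least
$\ln n-1$.
\end{theorem}

\begin{proof}
Let $N=n-1$. All transmissions have height $\varepsilon=1/(MN^2)$. In stage
$j=1,\ldots,N$, choose $j$ disjoint intervals of length $\floor{N/j}$ and
release $M/\varepsilon$ copies of each. Their total height is $Mj$, so the
algorithm uses at least $Mj$ light-trails for them. Choose $Mj$ of these
light-trails, and for each, mark one transmission of this stage that it
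carries in whole or in part. The unmarked transmissions depart at the end of
the stage. The marked ones stay to the end of the input.

At most $\sum_j Mj\le MN^2$ transmissions are ever marked, so an off-line
schedule can put them all in one light-trail spanning the array. The unmarked
transmissions of a stage fit on $M$ more wavelengths, cut into the intervals
of that stage. These wavelengths are empty again before the next stage.

At the end the algorithm still has, for every $j$, at least $Mj$ light-trails
of length at least $\floor{N/j}$. Rank its nonempty light-trails from longest
to shortest. Those with ranks $M(j-1)+1,\ldots,Mj$ have length at least
$\floor{N/j}$, so the total length is at least
\[
M\sum_{j=1}^{N}\floor{N/j}\ \ge\ MN\Bigl(\sum_{j=1}^{N}\frac1j-1\Bigr)\ \ge\
MN(\ln n-1).
\]
A wavelength holds light-trails of total length at most $N$, which proves the
first claim. The second follows by letting $M$ grow.
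\end{proof}

The construction of~\cite{PR} uses heights of about $1/\log n$, which are
much larger than ours. The theorem stated there does not restrict heights,
but that construction remains the one to use if very small requests are
forbidden.

\section{Conclusions and Future Work}

Once each block is sorted by bottleneck, bisection and Next-Fit are enough to
schedule stationary traffic on an array with $4c+\ceiling{\log n}$
wavelengths. Theorems~\ref{thm:main} and~\ref{thm:tight} determine the worst
case, up to a constant factor, for every $n$ and every $c\ge1$. They do not
give a constant factor approximation on each individual instance, a
possibility raised in~\cite{PR}. By Lemma~\ref{lem:area}, such a result would
need a lower bound stronger than congestion. For the on-line problem, it
would be interesting to locate the best deterministic ratio between $\ln n-1$
and $4\ceiling{\log n}$.

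\end{document}
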